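# A Short Proof that Empowerment Lower Bounds Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Ji, Myers, Levine and Eysenbach proved that, in a tabular MDP, the mutual information $I$ between a skill and the future state lower bounds the expected return $J$ of the best skill under a Gaussian reward prior. We give a simpler proof with a better constant, $J\ge I/\sqrt\pi$. It needs the inequality $x\le\sinh x$, one application of Cauchy–Schwarz, and a comparison of two skills. It uses no skill posterior, no $\chi^2$ divergence and no cited result from information theory. A small extension shows that $J$ grows exponentially in $I$.

## 1 Introduction

A courier who has rehearsed many routes from a depot is well prepared for an order whose address is still unknown. **Empowerment** [6] measures such a repertoire by how much the choice of route tells us about where the courier ends up. Salge et al. [12] hypothesized that this task-independent quantity is useful for tasks revealed later.

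**Empowered Agents Can Adapt.** Ji et al. [3, Thm. 4.3] turned the hypothesis into a theorem for tabular MDPs. Draw independent Gaussian rewards on the states, and let the agent select its best pretrained skill. Then the expected return satisfies

$$
J\ \ge\ \frac{I}{c\sqrt{2\pi}},\qquad c=\sup_{x>0}\frac{\ln(1+x)}{\sqrt x}\approx0.805. \tag{1}
$$

We take (1) as the main theorem of [3]. That paper's other headline result, which identifies empowerment with a KL radius [3, Thm. 4.1], is an instance of the classical capacity–radius theorem.

**The Bound Follows Directly from the Definition of Mutual Information.** We bound each term in the sum defining $I$ by a product of two factors. The first measures how far a skill deviates from the average skill, and it is controlled by $J$. The square of the second has total mass at most one, so it disappears under Cauchy–Schwarz. This proves (1) in its full generality (Theorem 4.1). Appendix A contains the whole argument.

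## 2 Related Work

The only earlier proof of (1) that we know is the original one [3]. From it we keep the intermediate quantity, a weighted variance of the skill occupancies, and the idea of bounding $J$ by a maximum of two Gaussians. Eysenbach et al. [2] and Modirshanechi et al. [7] relate skill information to different objectives: regularized adaptation of occupancies and goal reaching, respectively.

**Elementary Inequalities.** Our ingredients are classical. The scalar inequality says that the logarithmic mean dominates the geometric mean, and Dragomir [1] uses it for other entropy estimates. The two-skill comparison is the standard lower bound on Gaussian width by diameter [15, Prop. 7.5.2]. Our bound on $I$ by the variance can also be deduced from the inequality $\operatorname{Ent}(X)\le\sqrt{\operatorname{Var}X}$ of Jiao and Han [4, Thm. 10]. Like [3], they pass through $\ln(1+\chi^2)$, which is the step we remove.

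**Capacity and Radius.** Kemperman [5] proved that capacity equals KL radius for arbitrary channels; see [8] for the history. Eysenbach et al. [2] brought this geometry to skill learning. The proof in Appendix C specializes an argument of Shirokov [13, Prop. 1].

## 3 Preliminaries

### 3.1 Skills and Occupancies

Fix an MDP, a discount $\gamma\in(0,1)$ and a start state $s_0$. The state space $\mathcal S$ is finite, except in Section 4.3 and Appendix C. A measurable skill-conditioned policy assigns to each skill $z\in\mathcal Z$ its discounted occupancy

$$
p_z(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(S_t=s\mid s_0,z).
$$

The skill $Z$ is drawn from an arbitrary prior on an arbitrary measurable space $\mathcal Z$. The future state $S_+$ is then drawn from $p_Z$, so its marginal law is $m=\mathbb E\,p_Z$. A plain $\mathbb E$ averages over skills, and $\mathbb E_r$ averages over rewards.

### 3.2 Empowerment and Adaptation

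**Definition 3.1 (Empowerment).** Write $D$ for KL divergence in nats. The information carried by the skills is

$$
I=I(Z;S_+\mid S_0=s_0)=\mathbb E\,D(p_Z\|m).
$$

The *potential empowerment* $\mathcal E_{\rm pot}(s_0)$ is the supremum of $I$ over skill-conditioned policies and priors.

**Definition 3.2 (Adaptation).** Fix a distribution $b$ on $\mathcal S$ with full support, and draw rewards $r(s)\sim\mathcal N(0,1/b(s))$ independently. The return of skill $z$ and the adaptation objective are

$$
X_z=\sum_s p_z(s)\,r(s),\qquad J=\mathbb E_r\sup_{z\in\mathcal Z}X_z .
$$

The supremum is continuous in $r$ and at most $\max_s|r(s)|$ in absolute value, so $J$ is well defined and finite.

**Notation convention.** We write $\|v\|_b^2=\sum_s v(s)^2/b(s)$. Thus $\sum_s v(s)r(s)$ is a centered Gaussian with standard deviation $\|v\|_b$.

## 4 From Information Geometry to Reward Geometry

This section states three results:

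- Section 4.1: the adaptation bound, whose short proof is our contribution.
- Section 4.2: an exponential strengthening from the same scalar inequality.
- Section 4.3: the radius theorem, included so that both headline results of [3] are proved here.

### 4.1 Empowerment Lower Bounds Adaptation

**Geometric intuition.** If two occupancies are far apart in $\|\cdot\|_b$, a random reward separates their returns, and choosing the better skill pays off. A small $J$ therefore forces all occupancies to lie close together. Such occupancies reveal little about the skill.

**Theorem 4.1 (Tabular adaptation bound, strengthening [3, Thm. 4.3]).** *For every skill space, skill prior, skill-conditioned policy and full-support reference distribution $b$,*

$$
J\ \ge\ \frac{I}{\sqrt\pi}\ \ge\ \frac{I}{c\sqrt{2\pi}} .
$$

The proof is in Appendix A.

**Where the proof becomes simpler.** The difficulty is that $I$ involves the ratio $p_z/m$, whereas the reward geometry is weighted by $b$, and $m$ can be much smaller than $b$. The original proof handles this by reversing the channel and estimating a posterior divergence at each state. We use the pointwise inequality

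$$
p_z\ln\frac{p_z}{m}\ \le\ \frac{|p_z-m|}{\sqrt b}\cdot\sqrt{\frac{b\,p_z}{m}} .
$$

After Cauchy–Schwarz, the ratio $p_z/m$ appears to the first power, and its average over skills is exactly one. The table lists the steps of both proofs.

| Step | Proof in [3] | Appendix A |
|---|---|---|
| Rewrite $I$ using skill posteriors | used | not needed |
| Compute a $\chi^2$ divergence by Bayes' rule | used | not needed |
| Comparison theorem $D\le\ln(1+\chi^2)$ | cited | not needed |
| Scalar inequality | $\ln(1+x)\le c\sqrt x$ with optimized $c$ | $x\le\sinh x$ |
| Cauchy–Schwarz | once | once |
| Maximum of two Gaussians | a skill and the marginal | two independent skills |
| Resulting constant | $0.496$ | $0.564$ |

Our information step gives up the factor $c$. Comparing two skills gains a factor $\sqrt2$, which more than compensates.

### 4.2 How Fast Does Adaptation Grow with Empowerment?

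The experiments in [3] show (1) becoming loose as the number of skills increases. The next result accounts for most of the gap.

**Proposition 4.2 (Adaptation is exponential in empowerment).** *In the setting of Theorem 4.1,*

$$
J\ \ge\ \sqrt{8/\pi}\,\sinh(I/2)\ \ge\ \sqrt{2/\pi}\;I .
$$

Appendix B gives the proof and an example showing that the exponent $1/2$ cannot be increased.

### 4.3 Potential Empowerment is a KL Radius

Now let the state, action and skill spaces be standard Borel, and let policies be jointly measurable in state and skill. As in [3], $\mathcal Z$ is continuous and carries an atomless uniform prior. Let $\mathcal P$ be the set of occupancies reachable from $s_0$ by policies without a skill.

**Theorem 4.3 (Radius theorem, [3, Thm. 4.1] and its general form).** *With values in $[0,\infty]$ and $q$ ranging over distributions on $\mathcal S$,*

$$
\mathcal E_{\rm pot}(s_0)=\inf_q\sup_{p\in\mathcal P}D(p\|q).
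$$

*The left side is unchanged if the prior is fixed to be uniform. If it is finite, there is a unique minimizer $q^\star$, and every optimal policy and prior satisfy $m=q^\star$. For almost every skill of such an optimum, $D(p_z\|q^\star)=\mathcal E_{\rm pot}(s_0)$ and $p_z$ is an extreme point of $\mathcal P$. In a finite MDP, all these suprema and infima are attained.*

The qualifier "almost every" also appears in the general statement in [3]. It is necessary, since changing a null set of skills does not change $I$. The proof is in Appendix C.

## 5 Discussion, Limitations, & Future Work

The adaptation bound reduces to one scalar inequality and the identity $\mathbb E\,p_Z=m$. The MDP dynamics play no role in the proof.

**Limitations & Future Work.** Our claim of a simpler proof concerns the adaptation theorem. For the radius theorem, Appendix C avoids the duality and noise-outsourcing theorems cited in [3], but it does not improve on Shirokov's argument. The counterexamples of [3] for Lipschitz rewards and degenerate reward priors are unaffected. Finally, Appendix B places the best constant $\kappa$ in $J\ge\kappa I$ between $\sqrt{2/\pi}\approx0.798$ and $\sqrt{2/\pi}/\ln2\approx1.151$. We have not determined it.

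## References

[1] S. S. Dragomir. A converse of the Jensen inequality for convex mappings of several variables and applications. arXiv:math/0304345.

[2] B. Eysenbach, R. Salakhutdinov, S. Levine. The information geometry of unsupervised reinforcement learning. ICLR, 2022.

[3] C. Ji, V. Myers, S. Levine, B. Eysenbach. The geometry of empowerment. arXiv:2610.07796.

[4] J. Jiao, Y. Han. Bias correction with jackknife, bootstrap, and Taylor series. arXiv:1709.06183.

[5] J. H. B. Kemperman. On the Shannon capacity of an arbitrary channel. *Indagationes Mathematicae*, 1974.

[6] A. S. Klyubin, D. Polani, C. L. Nehaniv. Empowerment: a universal agent-centric measure of control. IEEE Congress on Evolutionary Computation, 2005.

[7] A. Modirshanechi, B. Eysenbach, P. Dayan, E. Schulz. Unifying goal-conditioned RL and unsupervised skill learning via control-maximization. arXiv:2605.06145.

[8] B. Nakiboğlu. The Rényi capacity and center. arXiv:1608.02424.

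[9] Y. Polyanskiy, Y. Wu. *Information Theory: From Coding to Learning*. Cambridge University Press.

[10] T. Popoviciu. Sur les équations algébriques ayant toutes leurs racines réelles. *Mathematica (Cluj)*, 1935.

[11] M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.

[12] C. Salge, C. Glackin, D. Polani. Empowerment: an introduction. In *Guided Self-Organization: Inception*. Springer, 2014.

[13] M. E. Shirokov. The Holevo capacity of infinite dimensional channels and the additivity problem. arXiv:quant-ph/0408009.

[14] T. van Erven, P. Harremoës. Rényi divergence and Kullback–Leibler divergence. arXiv:1206.2459.

[15] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## Appendix A: Proof of the Adaptation Bound

**Theorem 4.1 (restated).** $J\ge I/\sqrt\pi\ge I/(c\sqrt{2\pi})$.

*Proof.* We show that $I^2\le\mathbb E\|p_Z-m\|_b^2\le\pi J^2$.

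**Step 1.** For $t>0$ we have $\ln t\le|t-1|/\sqrt t$. This is trivial for $t\le1$, and for $t=e^{2x}>1$ it reads $x\le\sinh x$. Setting $t=u/v$ and multiplying by $u$ gives

$$
u\ln(u/v)\le|u-v|\sqrt{u/v}\qquad(u\ge0,\ v>0),
$$

where both sides vanish at $u=0$.

In the next display, sums run over states with $m(s)>0$, since $p_Z(s)=0$ almost surely at the others. Cauchy–Schwarz, applied jointly over skills and states, gives

$$
\begin{aligned}
I=\mathbb E\sum_s p_Z(s)\ln\frac{p_Z(s)}{m(s)}
&\le\mathbb E\sum_s\frac{|p_Z(s)-m(s)|}{\sqrt{b(s)}}\sqrt{\frac{b(s)\,p_Z(s)}{m(s)}}\\
&\le\Big(\mathbb E\|p_Z-m\|_b^2\Big)^{1/2}\Big(\sum_s b(s)\frac{\mathbb E\,p_Z(s)}{m(s)}\Big)^{1/2}.
\end{aligned}
$$

The last factor is at most $1$, because $\mathbb E\,p_Z=m$ and $b$ is a distribution.

**Step 2.** For any two skills $z,z'$, the returns are centered and $X_z-X_{z'}\sim\mathcal N(0,\|p_z-p_{z'}\|_b^2)$. Hence

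$$
J\ \ge\ \mathbb E_r\max(X_z,X_{z'})=\mathbb E_r\,(X_z-X_{z'})_+=\frac{\|p_z-p_{z'}\|_b}{\sqrt{2\pi}} .
$$

In particular $J\ge0$, and for an independent copy $Z'$ of $Z$,

$$
\mathbb E\|p_Z-m\|_b^2=\tfrac12\,\mathbb E\|p_Z-p_{Z'}\|_b^2\le\pi J^2 .
$$

The two steps give $I\le\sqrt\pi\,J$. Finally, taking $x=4$ in (1) shows $c\ge\frac12\ln5>1/\sqrt2$, so $\sqrt\pi<c\sqrt{2\pi}$. ∎

**Anisotropic priors.** If $\sqrt b\,r\sim\mathcal N(0,\Sigma)$, the variance of $X_z-X_{z'}$ is at least $\lambda_{\min}(\Sigma)\|p_z-p_{z'}\|_b^2$. The same proof gives $J\ge\sqrt{\lambda_{\min}(\Sigma)/\pi}\;I$, which implies the anisotropic bound of [3].

## Appendix B: Adaptation is Exponential in Empowerment

*Proof of Proposition 4.2.* Again sum only over states with $m(s)>0$. Put $w(z)^2=\sum_s b(s)p_z(s)/m(s)$, so that $\mathbb E\,w(Z)^2\le1$.

The function $\varphi(x)=2\sinh(|x|/2)$ is convex and satisfies $\varphi(\ln t)=|t-1|/\sqrt t$. The variable $\ln\big(p_Z(S_+)/m(S_+)\big)$ has mean $I$. Jensen's inequality, followed by Cauchy–Schwarz over states, gives

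$$
2\sinh(I/2)\le\mathbb E\sum_s|p_Z(s)-m(s)|\sqrt{\frac{p_Z(s)}{m(s)}}\le\mathbb E\big[w(Z)\,\|p_Z-m\|_b\big].
$$

For a fixed reward, let $\bar X=\mathbb E X_Z=\sum_s m(s)r(s)$. Then $\|p_z-m\|_b=\sqrt{\pi/2}\;\mathbb E_r|X_z-\bar X|$. By Tonelli's theorem and Cauchy–Schwarz over skills,

$$
2\sinh(I/2)\le\sqrt{\pi/2}\;\mathbb E_r\big(\mathbb E(X_Z-\bar X)^2\big)^{1/2}
\le\sqrt{\pi/2}\;\mathbb E_r\frac{\sup_zX_z-\inf_zX_z}{2}.
$$

The last step is Popoviciu's inequality [10], which holds because a variance is at most the mean squared distance to the midpoint of the range. Since $r$ and $-r$ have the same law, the last expectation equals $J$. ∎

**Example B.1 (Absorbing targets).** Take the MDP from [3] in which $K$ equally likely skills move in one step to $K$ distinct absorbing states. Give $s_0$ reference mass $\eta$ and each target mass $(1-\eta)/K$. For independent standard Gaussians $g_i$,

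$$
I=\gamma\ln K,\qquad J=\gamma\sqrt{\frac K{1-\eta}}\;\mathbb E_g\max_{i\le K}g_i .
$$

Let $\gamma\to1$ and $\eta\to0$. The standard bound $\mathbb E_g\max_ig_i\le\sqrt{2\ln K}$ gives $J\le\sqrt{2I}\,e^{I/2}$ in the limit, so the exponent in Proposition 4.2 is optimal. For $K=2$ we have $\mathbb E_g\max(g_1,g_2)=1/\sqrt\pi$, and therefore $J/I\to\sqrt{2/\pi}/\ln2$.

## Appendix C: Proof of the Radius Theorem

### C.1 Preliminaries for the Proof

We use the following textbook facts.

1. **Golden formula** [9, Thm. 4.1]. For every distribution $q$, we have $\mathbb E\,D(p_Z\|q)=I+D(m\|q)$ in $[0,\infty]$.
2. **Pinsker's inequality and semicontinuity** [14]. We have $\|p-q\|_1^2\le2D(p\|q)$. If $\|q_n-q\|_1\to0$, then $D(p\|q)\le\liminf_nD(p\|q_n)$.
3. **Convexity.** The map $p\mapsto D(p\|q)$ is convex, and strictly convex where finite, because $x\ln x$ is strictly convex.
4. **Occupancy polytope** [11, §6.9]. In a finite MDP, $\mathcal P$ is the convex hull of the finite set $\mathcal V$ of occupancies of deterministic stationary policies.

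### C.2 Proof of Theorem 4.3

An *ensemble* is a finitely supported distribution $\mu$ on $\mathcal P$. Write $m_\mu$ for its mean and $I(\mu)=\sum_p\mu(p)D(p\|m_\mu)$. Set

$$
C=\sup_\mu I(\mu),\qquad R=\inf_q\sup_{p\in\mathcal P}D(p\|q).
$$

Any ensemble can be realized under the uniform prior: split $\mathcal Z$ into pieces of masses $\mu(p)$, and run one policy on each piece. Together with Fact 1, this gives $C\le\mathcal E_{\rm pot}(s_0)\le R$, whether the prior is free or uniform. If $C=\infty$ we are done, so assume $C<\infty$.

**Constructing the center (following [13]).** Mix two ensembles $\mu,\nu$ with weights $1-t$ and $t$, and call the resulting mean $\bar m$. Applying Fact 1 to each part gives

$$
C\ \ge\ (1-t)\big[I(\mu)+D(m_\mu\|\bar m)\big]+t\big[I(\nu)+D(m_\nu\|\bar m)\big]. \tag{2}
$$

Choose ensembles $\mu_n$ with $I(\mu_n)\ge C-n^{-2}$, and call their means $m_n$. Applying (2) to $\mu_n,\mu_k$ with $t=\frac12$, and then Pinsker's inequality, gives

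$$
\tfrac14\|m_n-m_k\|_1^2\le n^{-2}+k^{-2}.
$$

Hence $m_n$ converges in total variation to a distribution $q^\star$. For any $p\in\mathcal P$, applying (2) to $\mu_n$ and $\delta_p$ with $t=1/n$ gives

$$
D\big(p\,\big\|\,(1-\tfrac1n)m_n+\tfrac1np\big)\le C+\tfrac1n .
$$

By semicontinuity, $D(p\|q^\star)\le C$. Thus $C=\mathcal E_{\rm pot}(s_0)=R$, and $q^\star$ is a minimizer.

**Uniqueness.** If $q$ is any minimizer, Fact 1 gives $D(m_n\|q)\le C-I(\mu_n)\to0$. By Pinsker's inequality, $q=q^\star$.

**Optimal skills.** For an optimal policy and prior,

$$
C\ \ge\ \mathbb E\,D(p_Z\|q^\star)=C+D(m\|q^\star).
$$

So $m=q^\star$. The variable $D(p_Z\|q^\star)$ is at most $C$ and has mean $C$, so it equals $C$ almost surely. By Fact 3, a proper mixture of two distinct points of $\mathcal P$ has divergence strictly below $C$. Hence $p_Z$ is almost surely an extreme point.

**Attainment in finite MDPs.** By Facts 3 and 4, $\sup_{p\in\mathcal P}D(p\|q)$ is attained on $\mathcal V$ for every $q$. The proof that $C=R$ applies to any nonempty set of distributions, and in particular to $\mathcal V$. So $\mathcal E_{\rm pot}(s_0)$ is the supremum of $I(\mu)$ over ensembles on $\mathcal V$. In terms of Shannon entropy, $I(\mu)=H(m_\mu)-\sum_p\mu(p)H(p)$. This is a continuous function on a compact simplex, so it attains its supremum. ∎
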